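# Partial least squares, data poisoning, and breakdown in overparameterized regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimensionality reduction is expected to make regression robust. When the number of parameters $p$ exceeds the number of samples $n$, one added training point can make the risk of ordinary least squares (OLS) arbitrarily large, while principal component regression (PCA-OLS) resists. Huang, Hogg, and Villar asked for optimal attacks on other regressions, and conjectured that regularized ones are much harder to break. We study this question for partial least squares (PLS) with $k$ components. For generic data and every $k\ge2$, one explicit point with label zero forces PLS to return any prescribed interpolant of the clean data other than the min-norm one. For isotropic Gaussian samples of typical norm one, with $n/p\to\gamma<1$, we find the exact cost of an unbounded attack. For all $2\le k=o(n)$, the worst-case risk is infinite when the budget for the squared norm of the point exceeds $2\sqrt{\gamma(1-\kappa^2)}$, and finite when it is smaller. Here $\kappa<1/2$ is an explicit function of $\gamma$ and the signal-to-noise ratio. Below this threshold the worst-case risk grows exponentially in $k$. We bound the exponent from both sides, and determine it when there is no signal. The attack becomes cheaper as the clean design becomes better conditioned.

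## 1. Dimensionality reduction and poisoning in regression

Linear models that interpolate their training data can generalize well [1]. They are also fragile. Huang, Hogg, and Villar [2] observed that when $p>n$, a single point placed near the span of the samples creates a tiny singular value and makes the risk of OLS as large as the attacker wishes. PCA-OLS discards that singular value and survives. They explain the difference through condition numbers, conjecture that other regularized regressions are at least partly protected, and leave open the study of risk-maximizing attacks tailored to each method.

A natural test case is PLS, the supervised dimensionality reduction in their comparison. Like PCA-OLS, it performs least squares on $k$ directions chosen from the data. This raises two research questions: How large must one point be to make the risk of PLS unbounded (RQ1)? How much harm can a smaller point do (RQ2)?

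Concerning RQ1, it is classical that PLS has an unbounded influence function [3]. That is a statement about outliers, whereas our attacker has a small norm budget. The closest earlier result we know comes from inverse problems. PLS is the conjugate gradient method on the normal equations, and Eicke, Louis, and Plato [4] showed that this method is unstable for ill-posed problems. Its $k$-th iterate is discontinuous at right-hand sides that involve fewer than $k$ singular vectors (see [5, Chapter 7]). Our clean design is well conditioned and our labels involve all $n$ singular vectors. The attacker must therefore create both degeneracies with one point, and the question is what this costs.

Concerning RQ2, poisoning of regression has been studied through optimization [6] and solvable models [7], and linear solvers have been attacked experimentally [8]. High-dimensional analyses of PLS, such as [9, 10], concern clean data. We are not aware of an earlier threshold or growth rate for poisoned PLS.

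Section 2 gives the setup and Section 3 summarizes our contributions. The theorems are in Section 4, and Section 5 compares PLS with other methods. The main proofs are in the appendices.

## 2. Poisoned regression: Problem setup and methods

Let $X\in\mathbb R^{n\times p}$, with $n<p$, have independent rows $x_i\sim\mathcal N(0,C_{xx})$, where $C_{xx}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The labels are $Y\sim\mathcal N(X\beta,\sigma^2I)$. The risk of an estimate, conditional on the training set and on $\beta$, is
$$\mathcal R(\hat\beta)=(\hat\beta-\beta)^\top C_{xx}(\hat\beta-\beta)+\sigma^2 .$$

Write $A=X^\top X$ and $s=X^\top Y$, and let $H$ be the row space of $X$. Let $l_1\ge\dots\ge l_n>0$ be the nonzero eigenvalues of $A$, with unit eigenvectors $u_i$. The data are *generic* if the $l_i$ are distinct and every $u_i^\top s\ne0$. The *spectral measure* of the data is
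$$\mu_n=\|s\|^{-2}\sum_{i=1}^n(u_i^\top s)^2\,\delta_{l_i}.$$

**OLS, ridge regression, and PCA-OLS:** We reserve $\hat\beta_{\rm OLS}=A^\dagger s$ for the min-norm interpolant of the clean data. Ridge regression returns $(A+\lambda I)^{-1}s$. PCA-OLS performs least squares over the span of the $k$ leading eigenvectors.

**Partial least squares (PLS):** As in [2], $\hat\beta_{{\rm PLS},k}$ minimizes $\|Xb-Y\|$ over $b$ in the Krylov space $\operatorname{span}\{s,As,\dots,A^{k-1}s\}$.

**Data poisoning:** The attacker sees $(X,Y)$ and appends one pair $(x_0,y_0)$. This produces $(\tilde X,\tilde Y)$, with $\tilde A=A+x_0x_0^\top$ and $\tilde s=s+y_0x_0$. The worst-case risk is
$$\mathcal R_k(\epsilon,\eta)=\sup_{\|x_0\|\le\epsilon,\ |y_0|\le\eta}\mathcal R\big(\hat\beta_{{\rm PLS},k}(\tilde X,\tilde Y)\big).$$
The constraint in [2] is the case $\eta=\epsilon$.

**The isotropic model:** Here $C_{xx}=I/p$, so that a typical sample has norm one, and $\beta\sim\mathcal N(0,r^2I)$ independently of $X$. We fix $r,\sigma\ge0$, not both zero, and let $n/p\to\gamma\in(0,1)$. The data are almost surely generic. Set
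$$l_\pm=(1\pm\sqrt\gamma)^2,\qquad \kappa=\frac{r^2\sqrt\gamma}{r^2(1+\gamma)+\sigma^2}\in[0,\tfrac12).$$
"With high probability" (w.h.p.) means with probability tending to one.

## 3. Spectral width, risk, and the cost of an attack: Our contributions

PLS coincides with OLS as soon as its Krylov space becomes invariant. We show that one point can make this happen at $k=2$ while also creating a tiny singular value (Theorem 1). The cost is set by the *width* of the spectrum. A well-conditioned design has a narrow spectrum, and so it is cheap to attack.

Our main result is that this attack is asymptotically optimal in the isotropic model (Theorem 3). The threshold is not lowered by any $k=o(n)$, or by labels as large as $o(\sqrt n)$. It is lowered when $k$ is proportional to $n$. This answers RQ1.

A point of smaller norm $\epsilon$ can still collapse a part of the spectral measure of length almost $2\epsilon^2$ onto finitely many atoms. PLS then converges faster, and reaches the planted singular value sooner. The resulting risk is exponential in $k$ (Theorem 4). This answers RQ2 exactly on the exponential scale when $r=0$, and otherwise up to a factor of at most $1/(1-\gamma)$ in the squared budget.

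## 4. Poisoning properties of PLS

For $S\subset\{1,\dots,n\}$, let $P_S$ project onto $\operatorname{span}\{u_i:i\in S\}$. For $1\le m<|S|$, let $e_0,\dots,e_m$ be the Gram–Schmidt orthonormalization of $P_Ss,AP_Ss,\dots,A^mP_Ss$, and put $b_m(S)=e_m^\top Ae_{m-1}$. These are the off-diagonal recurrence coefficients of the orthonormal polynomials of $\mu_n$ conditioned on $\{l_i:i\in S\}$. In particular, $b_1(S)$ is the standard deviation of that measure.

**Theorem 1.** *Let the data be generic, let $1\le m<|S|$, and let $w\in\ker X$ be a unit vector. For every $\omega>0$ there is a point $x_0(\omega)$ such that, after appending $(x_0(\omega),0)$,*
$$\hat\beta_{{\rm PLS},k}=\hat\beta_{\rm OLS}+\omega w\qquad\text{for all }k\ge n-|S|+m+1 .$$
*As $\omega\to\infty$, $\|x_0(\omega)\|^2\to2b_m(S)$. Hence $\mathcal R_k(\epsilon,0)=\infty$ for these $k$ whenever $\epsilon^2>2b_m(S)$.*

The proof is in Appendix A. For $S=\{1,\dots,n\}$ and $m=1$ the attack is short. Choose the target interpolant $\beta^*$, orthonormalize $\beta^*,A\beta^*,A^2\beta^*$ to get $q_0,q_1,q_2$, and append
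$$x_0=(q_2^\top Aq_1)^{1/2}(q_1-q_2),\qquad y_0=0 .$$
Other choices of $S$ let the attacker ignore the large eigenvalues.

**Corollary 2.** *There is an absolute constant $C$ such that, for every $C_{xx}$, every $\sigma>0$ and every $2\le k\le n$, with probability at least $1-2e^{-n}$ we have $\mathcal R_k(\epsilon,0)=\infty$ whenever*
$$\epsilon^2>C\Big(n\sum_{j\ge k-1}\lambda_j^2\Big)^{1/2}+Cn\lambda_{k-1}.$$

Consider a gapped covariance with at most $k-2$ strong directions and all other eigenvalues equal to $1/p$. A point of norm $O((n/p)^{1/4})$ breaks PLS, however strong those directions are.

**Matching bounds in the isotropic model.** Define
$$\epsilon_*^2=2\sqrt{\gamma(1-\kappa^2)} .$$

**Theorem 3.** *In the isotropic model, let $0\le\eta=o(\sqrt n)$.*

*(a) If $\epsilon>\epsilon_*$, then w.h.p. $\mathcal R_k(\epsilon,0)=\infty$ for all $k\ge2$.*

*(b) If $\epsilon<\epsilon_*$, there is a constant $C$ such that, for every sequence $2\le k=o(n)$, w.h.p. $\mathcal R_k(\epsilon,\eta)\le C^k$.*

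*(c) For every $\rho>0$ there is $\epsilon<\epsilon_*$ such that w.h.p. $\mathcal R_k(\epsilon,0)=\infty$ for all $k\ge\rho n$.*

The proof is in Appendix B. The exponential dependence in (b) is necessary. For $0\le e<2\sqrt\gamma$ let
$$\Gamma(e)=\frac{\sqrt{l_+}+\sqrt{l_-+2e}}{\sqrt{l_+}-\sqrt{l_-+2e}},$$
and let $\Gamma(e)=\infty$ for larger $e$. Also put
$$\chi=\tfrac12\Big(1+(1-4\kappa^2)^{-1/2}\Big)\in\Big[1,\frac1{1-\gamma}\Big].$$

**Theorem 4.** *In the isotropic model, let $0<\epsilon<\epsilon_*$ and $0\le\eta=o(\sqrt n)$, and let $k\to\infty$ with $k=o(n)$. For every $t>0$, w.h.p.*
$$\log\Gamma(\epsilon^2)-t\ \le\ \frac1k\log\mathcal R_k(\epsilon,\eta)\ \le\ \log\Gamma(\chi\epsilon^2)+t .$$
*If $r=0$, then $\chi=1$ and the bounds coincide.*

The proof is in Appendix C. Note that $\Gamma(\epsilon^2)\ge\Gamma(0)=\gamma^{-1/2}$.

For example, take $p=100n$, so that $XX^\top$ has condition number about $1.5$. A point with label zero and less than half the typical norm makes the risk of two-component PLS unbounded. Every fixed positive budget yields risk at least $10^k$ as $k\to\infty$.

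## 5. Comparison of PLS with other regression methods

The following standard bounds show that the effect is due to PLS and the attack together.

**Proposition 5.** *On clean data, $\|\hat\beta_{{\rm PLS},k}\|^2\le\|Y\|^2/l_n$ for every $k$. After appending any point with $|y_0|\le\eta$,*
$$\|\hat\beta_{{\rm PCA},k}\|^2\le\frac{\|Y\|^2+\eta^2}{l_k}\quad(k\le n),\qquad \|\hat\beta_{\rm ridge}\|^2\le\frac{\|Y\|^2+\eta^2}{4\lambda}.$$

*Proof.* The fitted values of PLS and PCA-OLS are orthogonal projections of the labels. The clean PLS estimate lies in $H$, and appending a row cannot decrease an eigenvalue of $A$. For ridge regression, use $t/(t+\lambda)^2\le1/(4\lambda)$. ∎

In the isotropic model with $\eta=o(\sqrt n)$ and fixed $\lambda>0$, all three risks are therefore bounded w.h.p., even with no restriction on $\|x_0\|$. The requirement $k\ge2$ in Theorem 3(a) is also necessary. With $y_0=0$, one-component PLS returns $s\|s\|^2/(s^\top\tilde As)$, which the attack can only shrink.

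## 6. Discussion

The robustness of PCA-OLS found in [2] does not extend to data-dependent dimensionality reduction in general, even with two retained directions and an almost perfectly conditioned clean design. PCA-OLS retains directions with a guaranteed amount of sample variance. PLS has no such guarantee once the attacker can steer its Krylov space.

Our attacker knows the training set, $k$ is fixed in advance, and arithmetic is exact. For small $\gamma$ the poison passes filters that remove large features or labels, but monitoring the smallest singular value would reveal it. We have not determined the exact exponent for $r>0$, or the exact threshold for a general covariance.

## Appendix A. Proof of Theorem 1

The construction adapts the rank-one splitting of a tridiagonal matrix used in Cuppen's eigenvalue algorithm [11].

*Proof of Theorem 1.* Put $\beta^*=\hat\beta_{\rm OLS}+\omega w$ and $v=P_S\hat\beta_{\rm OLS}+\omega w$, so that $Av=P_Ss$. The spectral measure of $v$ under $A$ has $|S|+1\ge m+2$ atoms, one of them at zero. Thus $v,Av,\dots,A^{m+1}v$ are independent. Let $q_0,\dots,q_{m+1}$ be their Gram–Schmidt orthonormalization, and set
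$$b=q_{m+1}^\top Aq_m>0,\qquad x_0=\sqrt b\,(q_m-q_{m+1}),\qquad V=\operatorname{span}\{q_0,\dots,q_m\}.$$

For $j<m$ we have $\tilde Aq_j=Aq_j\in V$. Also $\tilde Aq_m=Aq_m-bq_{m+1}+bq_m\in V$. So $V$ is invariant under $\tilde A$. Each $u_i$ with $i\notin S$ is orthogonal to $x_0$ and remains an eigenvector. Hence $\tilde s=s$ lies in an invariant subspace of dimension $m+1+n-|S|\le k$. The Krylov space is then invariant and contains $\tilde A^\dagger s$, so PLS returns $\tilde A^\dagger s$.

Since $m\ge1$, we have $x_0\perp v$, and therefore $x_0^\top\beta^*=0$. Thus $\tilde X\beta^*=\tilde Y$. It remains to show that $\beta^*$ lies in the row space of $\tilde X$. Write $q_j=\pi_j(A)q_0$. The orthonormal polynomial $\pi_j$ has positive leading coefficient and all its zeros in $(0,l_1)$, so $\pi_j(0)$ has sign $(-1)^j$. Consequently
$$w^\top x_0=\sqrt b\,\big(\pi_m(0)-\pi_{m+1}(0)\big)\,w^\top q_0\ne0 .$$
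The row space of $\tilde X$ is therefore $H\oplus\mathbb Rw$, and $\tilde A^\dagger s=\beta^*$.

Finally, $q_0,\dots,q_{m+1}$ is also the orthonormalization of $v/\|v\|,e_0,\dots,e_m$, and the system $w,e_0,\dots,e_m$ is orthonormal. When $\|\hat\beta_{\rm OLS}\|/\omega\to0$ we have $\|v/\|v\|-w\|\to0$, hence $\|q_{j+1}-e_j\|\to0$ and
$$\big\|x_0-\sqrt{b_m(S)}\,(e_{m-1}-e_m)\big\|\to0 . \tag{A.1}$$
This gives $\|x_0\|^2\to2b_m(S)$. ∎

The Gram–Schmidt coefficients depend only on a Gram matrix of size $m+2$. So (A.1) also holds when the data vary with $\omega$, provided $m$ is fixed and $l_1$ is bounded.

*Proof of Corollary 2.* Take $S=\{k-1,\dots,n\}$ and $m=1$, so that $2b_1(S)\le l_{k-1}-l_n$. Write $XX^\top=\sum_j\lambda_jz_jz_j^\top$ with independent standard Gaussian $z_j\in\mathbb R^n$, and let $K=\sum_{j\ge k-1}\lambda_jz_jz_j^\top$. The difference $XX^\top-K$ is positive semidefinite of rank at most $k-2$. Thus
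$$l_{k-1}-l_n\le\lambda_{\max}(K)-\lambda_{\min}(K)\le2\|K-\mathbb EK\|_{\rm op}.$$
For a unit vector $z$, the variable $z^\top Kz$ is a sum of independent $\chi^2_1$ variables with weights $\lambda_j$. Bernstein's inequality and a union bound over a $1/4$-net of size at most $9^n$ give the stated bound. ∎

## Appendix B. Proof of Theorem 3

From here on, $C$ denotes constants that do not depend on $n$, $k$, or the attack, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. We use four known results.

**Wishart eigenvalues [12, 13, 14].** In the isotropic model, $l_1\to l_+$ and $l_n\to l_-$ in probability, and the $l_i$ have limiting density
$$f_{\rm MP}(t)=\frac{\sqrt{(l_+-t)(t-l_-)}}{2\pi\gamma t}.$$
For each $t\in(l_-,l_+)$,
$$M^{-1}\#\{i:l_i\in[t,t+M/n)\}\to f_{\rm MP}(t) \tag{B.1}$$
in probability, as $n\to\infty$ and then $M\to\infty$. This combines the convergence of the rescaled eigenvalues to the $\mathrm{Sine}_1$ process [13] with the law of large numbers for that process, which follows from its central limit theorem [14].

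**Stieltjes transforms [15, 16].** Let $\nu$ be a compactly supported finite positive measure and $\hat\nu(z)=\int(t-z)^{-1}d\nu(t)$. Values on the real line are boundary values from above.

- The absolutely continuous part of $\nu$ has density $\pi^{-1}\operatorname{Im}\hat\nu$.
- $|\{t:|\hat\nu(t)|>L\}|\le C\nu(\mathbb R)/L$, with $C$ absolute.
- With $N=1+\hat\nu$, the function $1-1/N$ is the transform of a positive measure of mass $\nu(\mathbb R)$.
- $N(z)=\exp\int\xi(t)(t-z)^{-1}dt$, where $\xi=\pi^{-1}\arg N\in[0,1]$ and $\int\xi=\nu(\mathbb R)$.

**Separated spectra [17].** If the spectra of bounded self-adjoint operators $B_1,B_2$ are at distance at least $d>0$, then $\|T\|\le Cd^{-1}\|B_1T-TB_2\|$ for every bounded $T$, with $C$ absolute.

**Remez inequality [18].** If a real polynomial $Q$ of degree at most $k$ satisfies $|Q|\le L$ on a measurable subset $E$ of an interval $J$, then $\max_J|Q|\le L(y+\sqrt{y^2-1})^k$, where $y=2|J|/|E|-1$.

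We prove four lemmas, from which the theorem will follow. Write $x_0=x+\delta w$, with $x\in H$, $\delta\ge0$, and $w$ a unit vector in $\ker X$.

**Lemma 6.** *Let $\|x_0\|\le\epsilon$. The $n$ largest eigenvalues of $\tilde A$ are at least $l_n$. If $\delta=0$ the rest vanish. If $\delta>0$ there is exactly one more nonzero eigenvalue $\theta$, and*
$$\delta^2(1+2\epsilon/\sqrt{l_n})^{-2}\le\theta\le l_n .$$

*Proof.* Everything except the lower bound follows from interlacing. For $z=z_H+tw$ with $z_H\in H$, we have $\|z_H\|\le\|\tilde Xz\|/\sqrt{l_n}$ and $\delta|t|\le\|\tilde Xz\|+\epsilon\|z_H\|$. Since $\delta\le\epsilon$, this gives $\delta\|z\|\le(1+2\epsilon/\sqrt{l_n})\|\tilde Xz\|$. ∎

Let $\mu$ be the probability measure on $[-2,2]$ with density
$$f(t)=(1+\kappa t)\frac{\sqrt{4-t^2}}{2\pi}.$$
It has mean $\kappa$ and variance $1-\kappa^2$. Let $\mu_\infty$ and $\mu_n'$ be its images under the increasing affine maps onto $[l_-,l_+]$ and $[l_n,l_1]$.

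**Lemma 7.** *In the isotropic model, $\|Y\|^2/n$ and $\|s\|^2/n$ converge in probability to positive constants. If $k=o(n)$, there are numbers $d_n=o(1/k)$ and random partitions of $[l_n,l_1]$ into intervals $I$ with $0<|I|\le d_n$ such that*
$$\sum_I|\mu_n(I)-\mu'_n(I)|\to0$$
*in probability. In particular, $\mu_n\to\mu_\infty$ weakly in probability.*

*Proof.* Given $X$, we have $Y\sim\mathcal N(0,r^2XX^\top+\sigma^2I)$. Hence
$$(u_i^\top s)^2=l_i(r^2l_i+\sigma^2)g_i^2,\qquad \|Y\|^2=\sum_i(r^2l_i+\sigma^2)g_i^2,$$
where the $g_i$ are independent standard Gaussians, independent of $X$. This gives the first claim. Normalizing $t(r^2t+\sigma^2)f_{\rm MP}(t)$ gives the density $f_\infty$ of $\mu_\infty$.

Let $f_{n,M}(t)=(n/M)\,\mu_n([t,t+M/n))$. By (B.1) and the law of large numbers, $f_{n,M}(t)\to f_\infty(t)$ in probability for $t\in(l_-,l_+)$, in the same iterated limit. Both functions are probability densities, so dominated convergence gives
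$$\mathbb E\|f_{n,M}-f_\infty\|_1=2\,\mathbb E\int(f_\infty-f_{n,M})_+\to0 .$$
Choose $M_n\to\infty$ so slowly that this convergence persists and $d_n=M_n/n=o(1/k)$. Then
$$d_n^{-1}\int\big|(\mu_n-\mu_\infty)([t,t+d_n))\big|\,dt\to0$$
in probability. This integral is the average, over all translates of a grid of mesh $d_n$, of $\sum_I|\mu_n(I)-\mu_\infty(I)|$. Pick a translate that avoids $l_1,l_n$ and whose sum is at most twice the average. Since $\mu'_n-\mu_\infty\to0$ in total variation, intersecting its cells with $[l_n,l_1]$ gives the partition. ∎

The next lemma limits how much of $\mu$ a rank-one perturbation can remove. The use of the phase $\xi$ to compare a recurrence coefficient with the length of a spectrum follows Poltoratski and Remling [19]. Here the perturbing vector is arbitrary and differs from the vector whose measure is observed, which requires the auxiliary function $D$ below.

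Let $\mathsf M$ be multiplication by $t$ on $L^2(\mu)$. For a real polynomial $\psi$, let $\mu_\psi$ be the spectral measure of the constant function $1$ under $\mathsf M+\langle\psi,\cdot\rangle\psi$. Call $(\tau,\ell)$ *safe* if
$$\inf\big\{\mu_\psi(E):\ \|\psi\|_{L^2(\mu)}^2\le\tau,\ E\subset[-2,2]\text{ Borel},\ |E|\ge\ell\big\}>0 .$$

**Lemma 8.** *(i) If $\ell>2\chi\tau$, then $(\tau,\ell)$ is safe. (ii) If $\tau<2\sqrt{1-\kappa^2}$, then $(\tau,\ell)$ is safe for some $\ell<4$.*

*Proof.* **Step 1: the perturbed density.** Define
$$G(z)=\int\frac{\psi\,d\mu}{t-z},\qquad F(z)=1+\int\frac{\psi^2d\mu}{t-z},\qquad D(z)=F(z)-\frac{G(z)^2}{(1+\kappa z)\sqrt{z^2-4}},$$
where $\sqrt{z^2-4}\sim z$ at infinity. Write $z=\zeta+1/\zeta$ with $|\zeta|<1$. The semicircle law weighted by its $j$-th orthonormal polynomial has transform $-\zeta^{j+1}$. So $F$ and $G$ are polynomials in $\zeta$, and $G$ vanishes at $\zeta=0$.

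On $(-2,2)$ we have $\operatorname{Im}G=\pi\psi f$, $\operatorname{Im}F=\pi\psi^2f$, and $(1+\kappa z)\sqrt{z^2-4}=2\pi if$. Therefore
$$\operatorname{Re}D=\operatorname{Re}F-\psi\operatorname{Re}G,\qquad \operatorname{Im}D=\frac{|G|^2}{2\pi f}\ge0 . \tag{B.2}$$
The Sherman–Morrison formula gives $\hat\mu_\psi=\hat\mu-G^2/F$. Taking imaginary parts, the absolutely continuous part of $\mu_\psi$ has density
$$f\,\frac{(\operatorname{Re}F-\psi\operatorname{Re}G)^2}{|F|^2}=f\,\frac{(\operatorname{Re}D)^2}{|F|^2}. \tag{B.3}$$

**Step 2: removing the pole.** Suppose $\kappa>0$, and put $c=1/\kappa>2$. The function $D$ has at most inverse square-root singularities at $\pm2$, and $D(z)=1-\|\psi\|^2/z+O(z^{-2})$. By Cauchy's formula,
$$D(z)=1+\frac\alpha{z+c}+\frac1\pi\int_{-2}^2\frac{\operatorname{Im}D(t)}{t-z}\,dt,\qquad\alpha=\frac{G(-c)^2}{\sqrt{1-4\kappa^2}} .$$
Since $\int(t+c)^{-2}d\mu=(1-\sqrt{1-4\kappa^2})/2$, the Cauchy–Schwarz inequality gives $\alpha\le(\chi-1)\|\psi\|^2$.

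If $\alpha>0$, then $D(-c-\alpha)\ge0$, while $D(-c-h)\to-\infty$ as $h\downarrow0$. Choose $h\in(0,\alpha]$ with $D(-c-h)=0$, and set
$$N(z)=D(z)\,\frac{z+c}{z+c+h}.$$
If $\alpha=0$ or $\kappa=0$, set $h=0$ and $N=D$.

In all cases $N$ is analytic off $[-2,2]$. Cauchy's formula gives $N=1+\hat\nu$, where $d\nu=\pi^{-1}\operatorname{Im}N\,dt$ is a positive measure on $[-2,2]$. From the expansion at infinity, the phase $\xi$ of $N$ satisfies
$$\int\xi=\nu(\mathbb R)=\|\psi\|^2+h\le\chi\|\psi\|^2 . \tag{B.4}$$
The function $N$ is positive on $(-\infty,-2)$ and nondecreasing on $(2,\infty)$. So outside $[-2,2]$, $\xi$ is the indicator of an interval $(2,z_0)$ with $z_0\ge2$.

**Step 3: proof of (i).** On $(-2,2)$ we have $|\operatorname{Re}D|\ge|N|\,|\cos\pi\xi|$. Apply the weak-type bound to $F-1$ and to $1-1/N$. It shows that $f\ge1/L$, $|F|\le L$ and $|N|\ge1/L$ outside a set whose measure tends to zero as $L\to\infty$, uniformly over $\|\psi\|^2\le\tau$. Off that set, (B.3) is at least $L^{-5}\cos^2\pi\xi$. Thus for any sequences with $\|\psi_j\|^2\le\tau$ and $E_j\subset[-2,2]$,
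$$\mu_{\psi_j}(E_j)\to0\quad\Longrightarrow\quad\int_{E_j}|\xi_j-\tfrac12|\to0 . \tag{B.5}$$
By (B.4), this forces $\limsup|E_j|\le2\chi\tau$. This proves (i), and also (ii) when $\kappa=0$.

**Step 4: the limiting case.** Let $\kappa>0$, and suppose that $(\tau,\ell)$ is safe for no $\ell<4$. Then there are $\psi_j,E_j$ with $|E_j|\to4$ and $\mu_{\psi_j}(E_j)\to0$. By (B.5), $\xi_j\to1/2$ in $L^1[-2,2]$. Pass to a subsequence along which $h_j\to h$ and $z_{0,j}\to z_0$. Then (B.4) and the exponential representation give
$$\tau\ge z_0-h,\qquad N_j(z)\to\frac{z-z_0}{\sqrt{z^2-4}} . \tag{B.6}$$
Hence $\nu_j$ converges weakly to the measure with density $(z_0-t)/(\pi\sqrt{4-t^2})$. By (B.2), the density of $\nu_j$ is $|G_j|^2/\big(\pi\kappa(t+c+h_j)\sqrt{4-t^2}\big)$. With $W(t)=\kappa(t+c+h)(z_0-t)$, we obtain
$$\frac{|G_j(t)|^2\,dt}{\sqrt{4-t^2}}\to\frac{W(t)\,dt}{\sqrt{4-t^2}}\quad\text{weakly}. \tag{B.7}$$
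Moreover $\alpha_j=h_jN_j(-c)$, so
$$G_j(-c)^2=\kappa\sqrt{c^2-4}\,h_jN_j(-c)\to W(-c). \tag{B.8}$$

Write $c=a+1/a$, $c+h=a_1+1/a_1$ and $z_0=a_2+1/a_2$, with $0<a_1\le a<1$ and $0<a_2\le1$. Then
$$W(\zeta+1/\zeta)=\Phi(\zeta)\Phi(1/\zeta),\qquad\Phi(\zeta)=\sqrt{\frac{\kappa}{a_1a_2}}\,(1+a_1\zeta)(1-a_2\zeta).$$
If $a_2<1$, the function $G_j/(\zeta\Phi)$ is analytic on the closed unit disk. Its squared modulus at $\zeta=-a$ is at most the Poisson integral of $|G_j|^2/W$, which tends to one by (B.7). With (B.8), this gives
$$W(-c)\le a^2\,\Phi(-a)^2 . \tag{B.9}$$
If $a_2=1$, use the factor $\Phi$ that belongs to a slightly larger $z_0$. This only increases the denominator on $[-2,2]$, and (B.9) follows in the limit.

**Step 5: proof of (ii).** Dividing (B.9) by $\Phi(-a)>0$ gives
$$(1-a_1/a)(1+a_2/a)\le a^2(1-a_1a)(1+a_2a).$$
After expanding and dividing by $1-a^2$, this reads $1+c(a_2-a_1)\le(c^2-1)a_1a_2$. Hence $1>a_1\ge a_0>0$, where $a_0$ solves $1+c(a_2-a_0)=(c^2-1)a_0a_2$. By (B.6),
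$$\begin{aligned}
\tau&\ge a_2+\frac1{a_2}+c-a_1-\frac1{a_1}\\
&\ge\Big(\frac1c+a_2-a_0\Big)+\Big(c-\frac1c+\frac1{a_2}-\frac1{a_0}\Big)\\
&=\frac{(c^2-1)a_0a_2}{c}+\frac1{c\,a_0a_2}\ \ge\ 2\sqrt{1-\kappa^2}.
\end{aligned}$$
The equality uses the definition of $a_0$ in each bracket. This proves (ii). ∎

**Lemma 9.** *Let $(\tau,\ell)$ be safe, let $\epsilon^2<\tau\sqrt\gamma$, and let $0<\ell<\ell'<4$. If $k=o(n)$ and $\eta=o(\sqrt n)$, then w.h.p.*
$$\mathcal R_k(\epsilon,\eta)\le C\,\Gamma(\ell'\sqrt\gamma/2)^k .$$

*Proof.* Write $\Gamma=\Gamma(\ell'\sqrt\gamma/2)>1$. The events used below depend only on the clean data and $\beta$, so the estimates are uniform over attacks. Write the poisoned PLS estimate as $\hat\beta=Q(\tilde A)\tilde s$ with $\deg Q\le k-1$. We have $\|\tilde X\hat\beta\|^2\le\|\tilde Y\|^2\le Cn$ and $\|\beta\|^2\le Cn$. It suffices to show $\|\hat\beta\|^2\le Cn\Gamma^k$.

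Let $\delta_0>0$ be a small constant, fixed below. If $\delta\ge\delta_0/k$, Lemma 6 gives $\|\hat\beta\|^2\le Cnk^2\le Cn\Gamma^k$. So assume $\delta<\delta_0/k$.

**Embedding.** For each cell $I$ of Lemma 7, map $\operatorname{span}\{u_i:l_i\in I\}$ isometrically into the infinite-dimensional space $L^2(I,\mu'_n)$. Choose the map to send the component of $s$ to a nonnegative constant. Combine these maps and extend by zero on $\ker X$ to get $U:\mathbb R^p\to L^2(\mu_n')$. With $\mathsf M$ now acting on $L^2(\mu_n')$,
$$\|UA-\mathsf MU\|\le d_n,\qquad\Big\|\frac{Us}{\|s\|}-1\Big\|^2=\sum_I\Big(\sqrt{\mu_n(I)}-\sqrt{\mu_n'(I)}\Big)^2\to0 .$$
Put $\bar s=\tilde s/\|s\|$. Since $\epsilon\eta/\|s\|\to0$, we also have $\|U\bar s-1\|\to0$ and $\|\bar s\|\le2$.

Choose a real polynomial $\psi$ with $\|\psi\|\le\epsilon$ and $\|\psi-Ux\|\le\delta_0/k$, and let $B=\mathsf M+\langle\psi,\cdot\rangle\psi$. Since $U^*Ux=x$, for large $n$,
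$$\|U\tilde A-BU\|\le d_n+\epsilon\delta+2\epsilon\delta_0/k\le C\delta_0/k . \tag{B.10}$$

**The set where $Q$ is large.** For constants $L,\iota>0$, define
$$Z=(-\infty,l_n/2]\cup\{|Q|\le L\},\qquad E=\{t\in[l_n,l_1]:\operatorname{dist}(t,Z)\ge\iota/k\}.$$
Off $Z$ we have $tQ(t)^2\ge l_nL^2/2$. Therefore
$$\|1_{Z^c}(\tilde A)\bar s\|^2\le\frac{2\|\tilde X\hat\beta\|^2}{l_nL^2\|s\|^2}\le\frac C{L^2}.$$
Apply the separated-spectra bound to the restrictions of $B$ and $\tilde A$ to their spectral subspaces for $E$ and $Z$. By (B.10), $\|1_E(B)\,U\,1_Z(\tilde A)\|\le C\delta_0/\iota$. Hence
$$\|1_E(B)1\|\le o(1)+C\delta_0/\iota+C/L .$$

Fix $\iota=(\ell'-\ell)\sqrt\gamma/8$. Take $L$ large and $\delta_0$ small, so that the square of the right side is below the infimum that defines safety. Rescale $[l_n,l_1]$ to $[-2,2]$, noting that $(l_1-l_n)/4\to\sqrt\gamma$. The rescaled perturbing vector has squared norm at most $\tau$, so $|E|<\ell(l_1-l_n)/4$.

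The set $Z$ has at most $k+1$ components. Thus $[l_n,l_1]\setminus(E\cup Z)$ has measure at most $4\iota$, and $|Q|\le L$ on a subset of $[l_n,l_1]$ of measure at least
$$\Big(4-\frac{\ell+\ell'}2\Big)\sqrt\gamma-o(1).$$
Apply the Remez inequality on $[0,l_1]$. Its parameter is w.h.p. at most $y=2l_+/((4-\ell')\sqrt\gamma)-1$, and $y+\sqrt{y^2-1}=\Gamma$. So $|Q|\le L\Gamma^k$ on $[0,l_1]$.

**Conclusion.** By Lemma 6, the $n$ leading eigenvectors of $\tilde A$ contribute at most $\|\tilde Y\|^2/l_n$ to $\|\hat\beta\|^2$. If the further eigenvalue $\theta$ exists, let $y_\theta$ be the coordinate of $\tilde Y$ along its left singular vector. The corresponding fitted coordinate $\theta Q(\theta)y_\theta$ has modulus at most $\|\tilde Y\|$. This direction therefore contributes
$$\theta\,Q(\theta)^2y_\theta^2\le|Q(\theta)|\,\|\tilde Y\|^2\le Cn\Gamma^k .\qquad∎$$

*Proof of Theorem 3.* (a) By Lemma 7, $2b_1(\{1,\dots,n\})\to2\sqrt{\gamma(1-\kappa^2)}=\epsilon_*^2$. Apply Theorem 1.

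(b) Choose $\tau$ with $\epsilon^2/\sqrt\gamma<\tau<2\sqrt{1-\kappa^2}$, and apply Lemmas 8(ii) and 9.

(c) Near $t=2$ we have $(t-\kappa)^2>1-\kappa^2$. So deleting a short interval at the upper edge and renormalizing strictly decreases the variance of $\mu_\infty$. Choose the interval to have Marchenko–Pastur mass below $\rho/2$, and let $S$ index the eigenvalues to its left. Then w.h.p. $n-|S|+2\le\rho n$, and $2b_1(S)$ converges to a number smaller than $\epsilon_*^2$. Apply Theorem 1. ∎

## Appendix C. Proof of Theorem 4

We need one more known result.

**Rakhmanov's theorem [20].** If a probability measure on a compact interval $J$ has an almost everywhere positive density, its off-diagonal recurrence coefficients satisfy $b_m\to|J|/4$.

*Proof of Theorem 4.* The upper bound is vacuous if $\chi\epsilon^2\ge2\sqrt\gamma$. Otherwise, apply Lemmas 8(i) and 9 with $\tau\downarrow\epsilon^2/\sqrt\gamma$ and $\ell,\ell'\downarrow2\chi\epsilon^2/\sqrt\gamma$.

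For the lower bound, fix $0<e<\epsilon^2$ and $1<\Lambda<\Lambda_1<\Gamma(e)$. Let $S=\{i:l_i<l_-+2e\}$, and let $\nu$ be $\mu_\infty$ conditioned on $[l_-,l_-+2e]$. By Rakhmanov's theorem we can fix $m$ with $2b_m(\nu)<\epsilon^2$. By Lemma 7, $b_m(S)\to b_m(\nu)$.

Use the attack of Theorem 1 with these $S,m$ and with $\omega^2=n\Lambda^k$. We keep the notation $\beta^*,v,V$ from its proof. The identity $\tilde X\beta^*=\tilde Y$ and the invariance of $V$ do not depend on $k$. Since $\|\hat\beta_{\rm OLS}\|^2\le Cn$, (A.1) applies, and w.h.p. $\|x_0\|<\epsilon$.

**The planted eigenvalue.** Let $\pi_j$ now denote the orthonormal polynomials of $\nu$. By (A.1) and Lemma 7,
$$\frac{x_0^\top\hat\beta_{\rm OLS}}{\|P_Ss\|}\to\sqrt{b_m(\nu)}\int\frac{\pi_{m-1}(t)-\pi_m(t)}t\,d\nu(t).$$
Orthogonality of $\pi_j$ to $(\pi_j(t)-\pi_j(0))/t$ gives $\pi_j(0)\int\pi_j/t\,d\nu=\int\pi_j^2/t\,d\nu>0$. So $\int\pi_j/t\,d\nu$ has sign $(-1)^j$, and the limit is nonzero. From $x_0^\top\beta^*=0$ we get $\omega|w^\top x_0|\ge\sqrt n/C$. Lemma 6 then yields $\theta\ge\Lambda^{-k}/C$.

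**Convergence of PLS to the target.** Let $\theta_0,\dots,\theta_m$ be the eigenvalues of $\tilde A$ on $V$. All are at least $\theta$, and at most one is below $l_n$. Let $T$ be the Chebyshev polynomial of degree $k-m-1$ for $J=[l_-+2e,l_1]$, normalized by $T(0)=1$. W.h.p. $\max_J|T|\le C\Lambda_1^{-k}$. The polynomial
$$P(t)=T(t)\prod_{j=0}^m(1-t/\theta_j)$$
has degree $k$ and satisfies $P(0)=1$, $P(\tilde A)v=0$, and $\max_J|P|\le C(\Lambda/\Lambda_1)^k$.

Since $\tilde A\beta^*=s$, the vector $\beta^*-P(\tilde A)\beta^*$ lies in the Krylov space. Also $\beta^*-v$ is a combination of eigenvectors of $\tilde A$ with eigenvalues in $J$, and $\|\tilde X(\beta^*-v)\|\le\|Y\|$. By the optimality of the PLS estimate $\hat\beta$,
$$\|\tilde X(\hat\beta-\beta^*)\|\le\|\tilde XP(\tilde A)\beta^*\|\le C(\Lambda/\Lambda_1)^k\sqrt n .$$
Both $\hat\beta$ and $\beta^*$ lie in the row space of $\tilde X$, so
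$$\|\hat\beta-\beta^*\|^2\le C\theta^{-1}(\Lambda/\Lambda_1)^{2k}\,n=o(\omega^2).$$
Hence w.h.p. $\|\hat\beta-\beta\|\ge\omega/2$, and $\mathcal R_k(\epsilon,0)\ge\Lambda^k/C$. Letting $\Lambda\uparrow\Gamma(e)$ and $e\uparrow\epsilon^2$ completes the proof. ∎
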